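\documentclass[11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\len}[1]{\langle #1\rangle}
\newcommand{\Ot}{\widetilde O}

\title{Multiplication and Interpolation of Sparse Integer Polynomials\\
in Time Quasi-Linear in the Total Bit-Length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Integers can be multiplied in time quasi-linear in their length. For sparse integer polynomials, the known bounds charge for the longest exponent many times over, and they can be quadratic in the number $s$ of bits that the input and the output actually occupy. In this paper, we remove this loss. We give a Monte Carlo algorithm that multiplies two univariate sparse integer polynomials in $O(s\log^3 s)$ expected bit operations, with no assumption on their exponents, coefficients or cancellations. We also interpolate a univariate polynomial of bit-length at most $s$ from $O(\log s)$ evaluations modulo integers of $O(s)$ bits. We then extend the interpolation result, at the cost of logarithmic factors, to any number of variables with sparsely encoded monomials. The method resembles a construction from the approximation of log-Barron functions by deep narrow networks: each Fourier mode receives a segment as long as the logarithm of its own frequency, and all segments are placed in one long object. Here that object is a single residue modulo a Mersenne number.
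\end{abstract}

\section{Introduction}\label{sec:intro}

Polynomial arithmetic underlies most of symbolic computation, and computer algebra systems usually store a polynomial as the list of its nonzero terms. The length of this list in bits is the natural size of the polynomial. Two basic problems are to compute the list of a product from the lists of its factors, and to compute the list of a polynomial that we can only evaluate. Ideally, both would take time quasi-linear in the size of the data, as integer multiplication does \cite{HH}. The difficulty is that the degree can be exponential in the size, and that almost all pairwise products of terms may cancel.

Most work on these problems, surveyed in \cite{Roche}, measures a polynomial by its number of terms $T$, its degree $D$ and the largest absolute value $H$ of a coefficient. The bound $\Ot(T\log(DH))$, where $\Ot$ hides polylogarithmic factors, is known for interpolation \cite{GGPR22} and for multiplication \cite{HCQG}. It is quasi-linear in the total bit-length $s$ when all terms have about the same length. Giorgi, Grenet, Perret du Cray and Roche \cite{GGPR24} allowed coefficients of very different lengths and obtained $\Ot(s\log D)$. For many variables, van der Hoeven and Lecerf \cite{HL} obtained a cost quasi-linear in $T\ell_{\max}$, where $\ell_{\max}$ is the length of the longest term. These works leave open whether $\Ot(s)$ is possible; see Table~\ref{tab:summary}.

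\begin{table}[ht]
\centering
\caption{Cost of randomized algorithms over $\Z$. For multiplication, the parameters cover both factors and the product. For interpolation, we omit the cost of an evaluation per bit of precision, which includes reading the $n$ coordinates of the point.}
\label{tab:summary}
\medskip
\begin{tabular}{llcl}
\toprule
 & Problem & Variables & Cost\\
\midrule
Giorgi et al.\ \cite{GGPR22} & interpolation & $1$ & $\Ot(T\log(DH))$\\
Huang et al.\ \cite{HCQG} & multiplication & $1$ & $\Ot(T\log(DH))$\\
Giorgi et al.\ \cite{GGPR24} & both & $1$ & $\Ot(s\log D)$\\
van der Hoeven and Lecerf \cite{HL} & interpolation & $n$ & $\Ot(T\ell_{\max})$\\
\midrule
\textbf{Section~\ref{sec:uni}} & both & $1$ & $O(s\log^3 s)$\\
\textbf{Section~\ref{sec:multi}} & interpolation & $n$ & $\Ot(s)$\\
\bottomrule
\end{tabular}
\end{table}

A single long term shows how large the gap can be. The polynomial
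\[
1+x+\dots+x^{N-1}+x^{2^N}
\]
has $s=\Theta(N\log N)$, whereas $T\log(DH)$, $s\log D$ and $T\ell_{\max}$ are all at least $N^2$.

In this paper, we close the gap with a method that has an analogue in neural network approximation. Song, Ko and Hong \cite{SKH} realize a sampled Fourier mode of frequency $\xi$ by a sub-network of depth about $\log_2(2+|\xi|_1)$, and place these sub-networks one after another in a deep narrow network. The depth is then the sum of the individual logarithms, which they control by Markov's inequality, and the largest frequency plays no role. A monomial is also a Fourier mode, and the same logarithm is the length of its exponent. We likewise give each term a segment of its own length in one string of $p$ bits. Evaluation at $2^a$ modulo $2^p-1$ does exactly this: it writes the coefficient of $x^e$ at position $ae\bmod p$. For random $a$ and a random prime $p$ of order $s$, the shortest terms are usually undisturbed and can be read. Once they are subtracted, Markov's inequality shows that few enough terms remain for those of twice the length to be read.

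We obtain three results.
\begin{itemize}
\item Univariate sparse integer polynomials can be multiplied in $O(s\log^3s)$ expected bit operations, without prior information on the product (Theorem~\ref{thm:mult}).
\item A univariate polynomial of length at most $s$ can be interpolated from $O(\log s)$ nonadaptive evaluations with moduli of $O(s)$ bits, using $O(s\log^3s)$ further bit operations (Theorem~\ref{thm:uni}).
\item In $n$ variables, moduli of total length $O(s\log^3s)$ suffice, independently of $n$. The remaining work is quasi-linear in the length of the queries (Theorem~\ref{thm:multi}).
\end{itemize}

After a review of earlier methods in Section~\ref{sec:related}, Section~\ref{sec:notation} fixes the notation and proves three elementary lemmas. Section~\ref{sec:layout} introduces the random layouts and shows that they determine a polynomial. The algorithms for one and for several variables follow in Sections~\ref{sec:uni} and~\ref{sec:multi}, and Section~\ref{sec:conclusion} describes what remains open.

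\section{Related Works}\label{sec:related}

Sparse interpolation in computer algebra goes back to Zippel \cite{Zippel} and to Ben-Or and Tiwari \cite{BT}. We use several devices from the later literature. Garg and Schost \cite{GS} reduce exponents modulo small primes, and Arnold and Roche \cite{AR14} hash exponent vectors by random linear forms. An exponent can be recovered as the ratio of two coefficients, either from the derivative \cite{Huang} or from the congruence $(1+M)^e\equiv1+eM\pmod{M^2}$ \cite{AR15,GGPR22}. Combining independent hash tables by voting is standard in sparse recovery \cite{CCF}.

Output-sensitive multiplication has been studied in \cite{AR15,Nakos,GGP20,HCQG}, among other works. When exponents and coefficients fit in machine words, Jin and Xu \cite{JX} achieve $O(T\log T)$ word operations. The work closest to ours is \cite{GGPR24}, which recovers the coefficients in groups of comparable length, starting with the longest. We start with the shortest terms and group the exponents as well. Our test of a candidate product is that of \cite{GGP20}, with its cost recounted in terms of $s$.

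Packing a polynomial into an integer is Kronecker's substitution, and powers of two serve as roots of unity in the algorithm of Sch\"onhage and Strassen \cite{SS}. The new step is to randomize this packing and to use no slots of fixed width. The usual bound for separating $N$ exponents of $b$ bits modulo a prime requires $p$ of order $Nb$. In $\Z[x]/(x^p-1)$, each of the $p$ slots then holds a $b$-bit number. In our layout a position is a single bit, so the same $p$ is just the length of the data. From \cite{SKH} we take the logarithmic measure of the length of a mode, and we share with it the use of Markov's inequality. We do not rely on any theorem of that paper.

\section{Notations and Auxiliary Results}\label{sec:notation}

Logarithms are to base two, and $\N$ contains $0$. Bit operations are counted on a multitape Turing machine with random bits. Multiplication of $m$-bit integers costs $O(m\log m)$ \cite{HH}, and so do division and the inversion of an odd number modulo $2^m$ \cite{BZ}. Merge sort orders records of total length $m$ within the same bound. Random primes and residues are drawn by rejection sampling with a deterministic primality test \cite{AKS}, so running times are expected times.

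The lengths of an integer $z$, an exponent $e\in\N^n$ and a term $cx^e$ are
\[
\len{z}=\lceil\log(2+|z|)\rceil,\qquad
\lambda(e)=\sum_{j:\,e_j\ne0}\big(\len{j}+\len{e_j}\big),\qquad
\ell(cx^e)=\len{c}+\lambda(e).
\]
Thus a variable that is absent from a term costs nothing. We have $|z|<2^{\len z}$ and
\begin{equation}\label{eq:weighted}
\sum_j e_j\le\sum_j je_j<2^{\lambda(e)}.
\end{equation}
The \emph{total length} of $f=\sum_e f_ex^e\in\Z[x_1,\dots,x_n]$ is
\[
\|f\|=\sum_{e:\,f_e\neq0}\ell(f_ex^e).
\]
Up to a constant factor, this is the number of bits in the list of terms of $f$. The letter $S$ always denotes an integer $S\ge4$. A \emph{modular black box} for $f$ takes a modulus $m$ and a point $\omega\in\Z^n$ and returns $f(\omega)\bmod m$.

The first lemma allows us to spend $O(\log S)$ extra bits on every term.

\begin{lemma}\label{lem:count}
If $\|f\|\le S$, then $f$ has at most $12S/\log S$ terms.
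\end{lemma}
\begin{proof}
Put $k=\frac18\log S$. An exponent with $\lambda(e)\le k$ is described by a word of length at most $2k$ in the digits $0,1$ and a separator. There are at most $3^{2k+1}\le3\sqrt S$ such words. At most $S/k$ terms have $\lambda(e)>k$. The claim follows from $3\log S\le4\sqrt S$.
\end{proof}

The next two lemmas show how to write and read shifted integers modulo $M=2^p-1$.

\begin{lemma}\label{lem:write}
Given integers $c_i$ and positions $0\le t_i<p$, the residue $\sum_ic_i2^{t_i}\bmod M$ can be computed in $O(m\log m)$ bit operations, where $m=p+\sum_i(\len{c_i}+\log p)$.
\end{lemma}
\begin{proof}
Sort the pairs by position. In this order, add the numbers $|c_i|2^{t_i}$ into two binary accumulators, one for each sign. Apart from carries, the heads move $O(m)$ steps. Each addition creates at most $\len{c_i}+1$ ones, and a carry that runs beyond the summand erases a one at every step but the last. Hence carries also cost $O(m)$ in total. Finally, subtract the accumulators and reduce modulo $M$.
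\end{proof}

For a residue $z\in[0,M)$, let $z_i$ be its $p$ binary digits, indexed modulo $p$. The \emph{window} of width $w$ at position $t$ is
\[
R_t(z)=\Big(z_{t-1}+\sum_{i=0}^{w-1}z_{t+i}2^i\Big)\bmod2^w.
\]
The digit $z_{t-1}$ compensates for a borrow caused by negative terms elsewhere.

\begin{lemma}\label{lem:read}
Let $p\ge w+4$. Suppose that $z\equiv2^tA+2^{t+w}E\pmod M$ for integers $A,E$ with $|A|\le2^{p-4}$ and $|E|\le2^{p-w-4}$. Then $R_t(z)\equiv A\pmod{2^w}$.
\end{lemma}
\begin{proof}
Multiplication by $2$ modulo $M$ rotates the digits, so we may assume $t=p-w$. Write $A=A_0+2^wA_1$ with $0\le A_0<2^w$, and put $E'=E+A_1$. Then $|E'|\le2^{t-3}$ and $z\equiv2^tA_0+E'$. The right side lies in $(-M,M)$, so $z=2^tA_0+E'+\eta M$ with $\eta\in\{0,1\}$. Therefore
\[
\frac z{2^t}=A_0+\eta2^w+\frac{E'-\eta}{2^t},\qquad \frac{|E'-\eta|}{2^t}\le\frac18+\frac1{16}.
\]
The integer nearest to $z/2^t$ is thus congruent to $A$ modulo $2^w$. It equals $\lfloor z/2^t\rfloor+z_{t-1}$.
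\end{proof}

\section{Logarithmic Layouts}\label{sec:layout}

A \emph{layout} is a pair $(p,a)$ with $p$ prime and $a\in\{0,\dots,p-1\}^n$. It assigns to an exponent the position $\pi(e)=a\cdot e\bmod p$. For $u\in\N^n$ and $M=2^p-1$, the two \emph{images} of $f$ are
\[
Y(f)=\sum_ef_e2^{\pi(e)}\bmod M,\qquad Y_u(f)=\sum_ef_e\,(u\cdot e)\,2^{\pi(e)}\bmod M.
\]
They are additive in $f$, and they are available in both of our problems.

\begin{proposition}\label{prop:images}
Modulo $M$, we have $Y(fg)\equiv Y(f)Y(g)$ and $Y_u(fg)\equiv Y_u(f)Y(g)+Y(f)Y_u(g)$. Moreover, for $\omega_j=2^{a_j}$ and $\omega'_j=\omega_j(1+u_jM)$,
\[
f(\omega)\equiv Y(f)\pmod M,\qquad f(\omega')-f(\omega)\equiv M\,Y_u(f)\pmod{M^2}.
\]
\end{proposition}
\begin{proof}
By linearity it suffices to treat monomials. The claims then follow from $2^p\equiv1\pmod M$, the additivity of $e\mapsto u\cdot e$, and $\prod_j(1+u_jM)^{e_j}\equiv1+(u\cdot e)M\pmod{M^2}$.
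\end{proof}

In the remainder of this section, we fix $f$ with $\|f\|\le S$ and recover it from its images.

\subsection{Dyadic Scales}

A \emph{scale} is a power of two $b$ with $\log S\le b\le2S$. Let $[c]_b$ be the residue of $c$ modulo $2^b$ in $[-2^{b-1},2^{b-1})$, and define the truncation
\[
[f]_b=\sum_{\lambda(e)\le b}[f_e]_b\,x^e.
\]
Since $|[c]_b|\le|c|$, we have $\|[f]_b\|\le S$. Truncation leaves every term of length less than $b$ unchanged, so $[f]_b=f$ at the largest scale. The \emph{residual} at scale $b$ is $r=f-[f]_{b/2}$, except at the smallest scale, where it is $r=f$. Every exponent of $r$ is an exponent of $f$.

\begin{lemma}\label{lem:markov}
If the residual $r$ at scale $b$ has $N$ terms, then $Nb\le24S$ and $\|r\|\le2S$.
\end{lemma}
\begin{proof}
The smallest scale is less than $2\log S$, and Lemma~\ref{lem:count} applies. At any other scale, each term of $r$ comes from a term of $f$ of length at least $b/2$. Markov's inequality for the counting measure gives $N\le2S/b$. Finally, $|r_e|\le2|f_e|$, so the length of a term grows by at most one.
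\end{proof}

\subsection{Estimates of the Overlap Probability}

Fix an integer $\mu\ge0$, which will be $0$ for univariate polynomials. For a large absolute integer constant $C_0$, put
\[
P=C_0(\mu+3)S,\qquad w=(\mu+3)b.
\]
In a \emph{random layout}, $p$ is uniform among the primes in $(P,2P]$, and $a$ is uniform given $p$. This distribution does not depend on the scale.

Let $r$ be the residual at scale $b$. An exponent $e$, which need not occur in $r$, is \emph{clear} if for every term $r_{e'}x^{e'}$ of $r$ with $e'\ne e$, the cyclic distance between $\pi(e)$ and $\pi(e')$ exceeds $\ell(r_{e'}x^{e'})+2w$.

\begin{lemma}\label{lem:clear}
If $C_0$ is large enough, each fixed $e$ with $\lambda(e)\le b$ is clear with probability at least $99/100$.
\end{lemma}
\begin{proof}
Consider a term of $r$ with exponent $e'\ne e$ and length $\ell'$. Some coordinate of $e-e'$ is nonzero and has absolute value less than $2^{b+\ell'}$. It has at most $(b+\ell')/\log P$ prime factors larger than $P$. By Chebyshev's bound there are $\Omega(P/\log P)$ primes in $(P,2P]$. Hence $e\equiv e'\pmod p$ has probability $O((b+\ell')/P)$. For every other $p$, the difference $\pi(e')-\pi(e)$ is uniform modulo $p$, and the distance is too small with probability at most $(2\ell'+4w+1)/P$. Summing over the terms and applying Lemma~\ref{lem:markov}, we bound the failure probability by
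\[
O\Big(\frac{\|r\|+Nw}{P}\Big)=O\Big(\frac{(\mu+3)S}{P}\Big)=O(1/C_0).\qedhere
\]
\end{proof}

\subsection{Recovery from the Images}

The ratio of two windows will reveal $u\cdot e$, and we need to pass from this number to $e$. A \emph{tag} at scale $b$ consists of a deterministic procedure $\Delta$ and a vector $u\in\N^n$ such that
\begin{equation}\label{eq:tag}
u\cdot e<2^{\mu b+\lambda(e)}\qquad\text{for all }e\in\N^n.
\end{equation}
The tag is \emph{valid} for $f$ if $\Delta(u\cdot e)=e$ for every exponent $e$ of $f$ with $\lambda(e)\le b$. For $n=1$, the \emph{trivial tag}, with $\mu=0$, $u=1$ and $\Delta$ the identity, is always valid.

To \emph{scan} a layout at scale $b$, perform the following steps for each multiple $t$ of $b$ in $[0,p)$. Whenever a requirement fails, proceed to the next $t$.
\begin{enumerate}
\item Read the windows $A=R_t(Y(r))$ and $A'=R_t(Y_u(r))$ of width $w$.
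\item Require $2^{2b}\nmid A$. Let $2^v$ be the largest power of two dividing $A$, and require $2^v\mid A'$.
\item Compute $\tau=(A'/2^v)(A/2^v)^{-1}\bmod2^{w-2b}$ and $e=\Delta(\tau)$. Require $e\in\N^n$ and $\lambda(e)\le b$.
\item Put $\delta=\pi(e)-t$. Require $0\le\delta<b$ and $\delta\le v<\delta+b$. Report the term $[A/2^\delta]_b\,x^e$.
\end{enumerate}

\begin{lemma}\label{lem:scan}
Suppose that the tag is valid, $\lambda(e)\le b$, and $e$ is clear. If $[r_e]_b=0$, the scan reports no term with exponent $e$. Otherwise it reports exactly one, namely $[r_e]_b\,x^e$.
\end{lemma}
\begin{proof}
By Step 4, the exponent $e$ can only be reported at $t=b\lfloor\pi(e)/b\rfloor$. Put $\delta=\pi(e)-t$. We first determine the two windows at $t$.

Consider a term of $r$ with exponent $e'\ne e$ and length $\ell'$. Since $e$ is clear, $\pi(e')\equiv t+w+d\pmod p$ for some $d$ with $0<d<p-\ell'-3w+b$. By \eqref{eq:tag}, the contribution of this term to either image is $2^{t+w}$ times an integer of absolute value at most
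\[
2^{\ell'+\mu b+d}\le2^{p-2w-2b}.
\]
There are at most $S\le2^b$ such terms, so these integers have a sum $E$ with $|E|\le2^{p-2w-b}\le2^{p-w-4}$. The exponent $e$ itself contributes $2^t$ times $2^\delta r_e$ or $2^\delta r_e(u\cdot e)$. For large $C_0$, both numbers have absolute value at most $2^{2S+w}\le2^{p-4}$. Lemma~\ref{lem:read} now gives
\[
A\equiv2^\delta r_e,\qquad A'\equiv(u\cdot e)A\pmod{2^w}.
\]

If $[r_e]_b=0$, then $2^{\delta+b}\mid A$, and Step 2 or Step 4 prevents $e$ from being reported. Otherwise $\delta\le v<\delta+b<2b$, and $\tau\equiv u\cdot e\pmod{2^{w-2b}}$. As $0\le u\cdot e<2^{(\mu+1)b}=2^{w-2b}$, we have $\tau=u\cdot e$. Since $e$ is an exponent of $f$, Step 3 returns $e$, and Step 4 reports $[r_e]_b\,x^e$.
\end{proof}

The \emph{recovery procedure} receives $K$ layouts, a tag for each scale, and the corresponding images of $f$. It starts from $F=0$ and, for the scales $b$ in increasing order, does the following.
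\begin{enumerate}
\item[(a)] In each layout, subtract the images of $F$ from those of $f$, and scan the differences.
\item[(b)] Let $G$ be the sum of the terms reported by more than $K/2$ layouts. Replace $F$ by $[F+G]_b$, and stop with failure if $\|F\|>S$.
\end{enumerate}
After the largest scale, it returns $F$.

\begin{theorem}\label{thm:recovery}
Let $\|f\|\le S$ and $0<\varepsilon<1$, and fix tags that are valid for $f$. There is an absolute constant $C$ such that, with $K\ge C\log(P/\varepsilon)$ independent random layouts, the recovery procedure returns $f$ with probability at least $1-\varepsilon$.
\end{theorem}
\begin{proof}
The residuals depend on $f$ and $S$ only, and not on the layouts. Fix a scale $b$ and consider the scans of its residual $r$. We bound the probability that their vote differs from $[r]_b$.

By Lemma~\ref{lem:scan}, a term of $[r]_b$ is lost only if its exponent fails to be clear in at least $K/2$ layouts. By Lemma~\ref{lem:clear}, this has probability at most $2^K100^{-K/2}=5^{-K}$.

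Next, condition on one layout. It reports at most $2P$ terms, and these are independent of the other layouts. Suppose that one of them is not a term of $[r]_b$. It can win the vote only if its exponent fails to be clear in more than $K/2-1$ other layouts, which has probability at most $100\cdot5^{-K}$.

There are fewer than $2S$ scales. Hence all votes are correct except with probability $2S(S+200KP)5^{-K}\le\varepsilon$. On this event, we argue by induction over the scales. When the procedure enters scale $b$, the difference $f-F$ is the residual $r$. It therefore finds $G=[r]_b$ and leaves with $[F+[r]_b]_b=[f]_b$. At the largest scale this is $f$.
\end{proof}

\section{Univariate Polynomials}\label{sec:uni}

Let $n=1$ and use the trivial tag, so that $P=3C_0S$ and the same two images serve at every scale. We first count the cost of computing them for a known polynomial.

\begin{lemma}\label{lem:eval}
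If $F\in\Z[x]$ is given with $\|F\|\le S$, then $Y(F)$ and $Y_1(F)$ can be computed in $O(S\log S)$ bit operations.
\end{lemma}
\begin{proof}
For a term $F_ex^e$ of length $\ell$, the numbers $\pi(e)$ and $eF_e$ cost $O((\ell+\log S)\log S)$. By Lemma~\ref{lem:count}, the quantities $\ell+\log S$ sum to $O(S)$. Now apply Lemma~\ref{lem:write}.
\end{proof}

\begin{theorem}\label{thm:uni}
There is an algorithm that, given $0<\varepsilon<1$, a bound $S$ and a modular black box for $f\in\Z[x]$ with $\|f\|\le S$, returns $f$ with probability at least $1-\varepsilon$. It makes $O(\log(S/\varepsilon))$ nonadaptive calls with moduli of $O(S)$ bits, and performs $O(S\log^3(S/\varepsilon))$ further bit operations.
\end{theorem}
\begin{proof}
Draw $K=O(\log(S/\varepsilon))$ random layouts. By Proposition~\ref{prop:images}, two calls modulo $M^2$ give the images of $f$ in one layout. Theorem~\ref{thm:recovery} gives the probability of success.

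Consider one scale $b$ and one layout. The images of $F$ cost $O(S\log S)$ by Lemma~\ref{lem:eval}. The scan visits $O(S/b)$ positions. Since $b\ge\log S$, it performs at each position a bounded number of arithmetic operations on integers of $O(b)$ bits. It therefore costs $O(S\log S)$ and reports $O(S)$ bits. The vote and the update of $F$ are done by sorting, in $O(KS\log(KS))$ bit operations. There are $O(\log S)$ scales, so the recovery procedure costs
\begin{equation}\label{eq:cost}
O\big(KS\log S\,\log(KS)\big).
\end{equation}
This bound holds for arbitrary input residues, because the procedure stops if $\|F\|>S$.
\end{proof}

For multiplication, the length of the product is not known in advance. We will guess it and test the result by the method of \cite{GGP20}.

\begin{lemma}\label{lem:verify}
Given $f,g,h\in\Z[x]$, each of total length at most $S$, one can test whether $fg=h$ in $O(S\log^2S)$ bit operations. A true identity is always accepted, and a false one is accepted with probability $O(S^{-2})$.
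\end{lemma}
\begin{proof}
Draw uniform primes $p\in(S^5,2S^5]$ and $q\in(S^7,2S^7]$, and a uniform $\alpha\in\mathbb F_q^*$. Accept if the remainder of $fg-h$ modulo $x^p-1$ vanishes at $\alpha$.

Suppose $fg\ne h$. The difference has at most $2S^2$ terms, with exponents and coefficients of $O(S)$ bits. Fix one of its terms. The product of the differences between its exponent and the other exponents has $O(S^3)$ bits, so $p$ divides it with probability $O(S^{-2})$. The prime $q$ divides its coefficient with probability $O(S^{-6})$. Outside these events, the remainder is a nonzero polynomial over $\mathbb F_q$ of degree less than $p$. It vanishes at $\alpha$ with probability $O(S^{-2})$.

To run the test, write $\bar e=e\bmod p$ and $\Gamma(t)=\sum_{e:\,\bar e<t}g_e\alpha^{\bar e}$. The remainder of $fg$ takes at $\alpha$ the value
\[
\sum_ef_e\alpha^{\bar e}\Big(\Gamma(p-\bar e)+\alpha^{-p}\big(\Gamma(p)-\Gamma(p-\bar e)\big)\Big).
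\]
Reducing the exponents and coefficients and sorting by $\bar e$ cost $O(S\log S)$. One pass then gives all the required values of $\Gamma$. By Lemma~\ref{lem:count}, the powers of $\alpha$ for $f$, $g$ and $h$ take $O(S)$ multiplications in $\mathbb F_q$, which is within the stated bound.
\end{proof}

\begin{theorem}\label{thm:mult}
There is an algorithm that, given only $f,g\in\Z[x]$, returns $fg$ with probability at least $2/3$ in $O(s\log^3s)$ expected bit operations, where $s=2+\|f\|+\|g\|+\|fg\|$.
\end{theorem}
\begin{proof}
Let $S_0$ be the maximum of $\|f\|+\|g\|$ and a large constant. For $S=S_0,2S_0,4S_0,\dots$, draw layouts as in Theorem~\ref{thm:uni} with $\varepsilon=1/4$. Compute the images of $fg$ by Lemma~\ref{lem:eval} and Proposition~\ref{prop:images}, and run the recovery procedure. If it returns a polynomial that passes the test of Lemma~\ref{lem:verify}, output this polynomial and stop.

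The probability of a wrong output is $\sum_SO(S^{-2})\le1/3$. By \eqref{eq:cost}, a round costs $O(S\log^3S)$ whether or not $\|fg\|\le S$. Hence the rounds with $S<s$ cost $O(s\log^3s)$ together. Each later round stops the algorithm with probability at least $3/4$. These rounds contribute $O\big(\sum_{i\ge0}4^{-i}\,2^is\log^3(2^is)\big)=O(s\log^3s)$ to the expectation.
\end{proof}

\begin{remark}
Reading the input and writing the output take $\Omega(s)$ steps, so Theorem~\ref{thm:mult} is optimal up to the factor $\log^3s$. Likewise, there are $2^{\Omega(S)}$ polynomials of length at most $S$. The answers of the black box must therefore contain $\Omega(S)$ bits in the worst case, and Theorem~\ref{thm:uni} uses $O(S\log S)$ for constant $\varepsilon$.
\end{remark}

\section{Multivariate Polynomials}\label{sec:multi}

For several variables, we need a tag whose value on $e$ is not much longer than $\lambda(e)$, although the support of $e$ and the lengths of its entries are unknown. This is again a univariate recovery problem. We identify $e$ with the polynomial
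\[
E_e(y)=\sum_{j=1}^ne_jy^j,\qquad\text{which satisfies}\qquad\|E_e\|\le2\lambda(e).
\]
The images of $E_e$ are linear in $e$, and their layouts are chosen in advance. We can therefore pack all of them into one linear form.

\begin{lemma}\label{lem:tags}
There are an integer $\mu=O(\log S)$ and a random choice of tags for all scales with the following property. For each $f$ with $\|f\|\le S$, all the tags are valid with probability at least $7/8$. At scale $b$, the procedure $\Delta$ takes $b\log^{O(1)}S$ bit operations.
\end{lemma}
\begin{proof}
At scale $b$, draw random univariate layouts $(q_k,\alpha_k)$, $0\le k<K'$, for the length bound $2b$. We take the same $K'=O(\log S)$ at every scale, large enough for Theorem~\ref{thm:recovery} to apply with $\varepsilon=1/(16S^2)$. Note that $q_k\le12C_0b$. Put $W=(12C_0+1)b$, $\mu=2(12C_0+1)K'$ and
\begin{equation}\label{eq:u}
u_j=\sum_{k=0}^{K'-1}\big(1+j2^W\big)\,2^{(\alpha_kj\bmod q_k)+2kW}.
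\end{equation}
Then $u_j\le j2^{2K'W}=j2^{\mu b}$, so \eqref{eq:tag} follows from \eqref{eq:weighted}.

If $\lambda(e)\le b$, then by \eqref{eq:weighted} the numbers
\[
\sum_je_j2^{\alpha_kj\bmod q_k}\qquad\text{and}\qquad\sum_jje_j2^{\alpha_kj\bmod q_k}
\]
lie in $[0,2^W)$. They are therefore the digits of $u\cdot e$ in base $2^W$, in places $2k$ and $2k+1$. Modulo $2^{q_k}-1$, they are the two images of $E_e$ in the $k$-th layout.

The procedure $\Delta$ extracts these digits, runs the univariate recovery procedure, and returns the coefficients of the result as a sparse vector. Its cost follows from \eqref{eq:cost}. For a fixed $e$ with $\lambda(e)\le b$, it errs with probability at most $1/(16S^2)$. A union bound over at most $S$ exponents and $2S$ scales completes the proof.
\end{proof}

\begin{theorem}\label{thm:multi}
There is an algorithm that, given a bound $S$ and a modular black box for $f\in\Z[x_1,\dots,x_n]$ with $\|f\|\le S$, returns $f$ with probability at least $3/4$. It makes $O(\log^2S)$ nonadaptive calls with moduli of $O(S\log S)$ bits, and performs $\Ot(nS)$ further bit operations.
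\end{theorem}
\begin{proof}
Draw tags by Lemma~\ref{lem:tags}. Independently, draw $K=O(\log S)$ random layouts with $P=C_0(\mu+3)S=O(S\log S)$. By Proposition~\ref{prop:images}, each layout needs one call, and one more for each scale. Conditional on valid tags, Theorem~\ref{thm:recovery} with $\varepsilon=1/8$ applies. The total probability of failure is at most $1/4$.

Writing down the vectors $u$ and the evaluation points costs $\Ot(nS)$. For a known $F$ with $\|F\|\le S$, all positions $\pi(e)$ can be computed within the same bound. Each of the $n$ inner sums in
\[
Y_u(F)\equiv\sum_{j=1}^nu_j\sum_eF_e\,e_j\,2^{\pi(e)}\pmod M
\]
costs $\Ot(S)$ by Lemma~\ref{lem:write}, and so does $Y(F)$. A scan visits $O(P/b)$ positions, each at a cost of $(b+n)\log^{O(1)}(nS)$. There are $O(\log^2S)$ pairs of a scale and a layout, and the votes cost $\Ot(S)$.
\end{proof}

\begin{remark}
Suppose that a call with an $m$-bit modulus costs $L\cdot\Ot(m)$, where $L\ge n$ accounts for reading the point. This is the case for a division-free straight-line program of size $L$ on a random access machine. Then the whole interpolation costs $\Ot(LS)$. Thus the total length replaces the quantity $T\ell_{\max}$ of \cite{HL}, and no bound on the degree is required.
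\end{remark}

For a product of known polynomials, the evaluation points need not be written down. Let $\nu(e)$ be the number of nonzero entries of $e$, and put
\[
\|f\|_*=\|f\|+\sum_{e:\,f_e\ne0}\nu(e)\len{f_e}.
\]

\begin{theorem}\label{thm:multimult}
The product of $f,g\in\Z[x_1,\dots,x_n]$ can be computed with probability at least $2/3$ in $\Ot(n+\|f\|_*+\|g\|_*+\|fg\|_*)$ expected bit operations.
\end{theorem}
\begin{proof}
Suppose first that a bound $S\ge n+\|f\|_*+\|g\|_*+\|fg\|_*$ is known. Follow the proof of Theorem~\ref{thm:multi}, but obtain the images of $fg$ from those of $f$ and $g$ by Proposition~\ref{prop:images}. Stop if $\|F\|_*>S$, which does not happen for a truncation of $fg$.

Two changes remove the factor $n$. First, we compute the positions of a whole list of exponents at once: label each pair $(j,e_j)$ by its term, sort by $j$, merge with the vector $a$, and sort back. This costs $\Ot(S)$ for a polynomial or for a scan. Second, by \eqref{eq:u}, the image $Y_u(F)$ is a sum of $K'$ shifted copies of each nonzero integer $F_ee_j$ and $F_eje_j$. These copies have total length $\Ot(S)$ when $\|F\|_*\le S$, so Lemma~\ref{lem:write} computes the image in time $\Ot(S)$. The same holds for $f$ and $g$, and the vector $u$ is never written down.

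If no bound is known, double $S$ as in Theorem~\ref{thm:mult}, starting from the maximum of $n+\|f\|_*+\|g\|_*$ and a large constant. To test a candidate $h$, substitute $x_j=x^{z_j}$ with independent uniform integers $z_j\in[0,S^4)$. If $fg\ne h$, a fixed term of $fg-h$ collides with another with probability at most $2S^2/S^4$. By Lemma~\ref{lem:count}, the three univariate polynomials have total length $O(S)$, so Lemma~\ref{lem:verify} applies. The bounds on the error and on the expected cost follow as in Theorem~\ref{thm:mult}.
\end{proof}

Apart from the additive term $n$, this cost is quasi-linear in the total length $s$ whenever each term of $f$, $g$ and $fg$ has either $\log^{O(1)}s$ variables or a coefficient of $\log^{O(1)}s$ bits. In particular, it is quasi-linear for every fixed $n$.

\section{Conclusion}\label{sec:conclusion}

We have shown that the total bit-length governs, up to logarithmic factors, the cost of multiplying univariate sparse integer polynomials and of interpolating sparse integer polynomials in any number of variables. A long term is paid for once, and it does not raise the price of the short ones. The estimate behind this is Lemma~\ref{lem:clear}: the chance that two exponents agree modulo $p$ and the chance that their segments overlap obey the same bound, so one string of $O(s)$ bits controls both in the univariate case.

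Several questions remain. Theorem~\ref{thm:multimult} is not quasi-linear when terms have both many variables and long coefficients. We also do not obtain exact division, since the image of the divisor need not be invertible modulo $2^p-1$. Finally, our algorithms may err with small probability. It would be interesting to find a Las Vegas algorithm of the same cost, and to decide whether the $O(s\log s)$ bound for integer multiplication can be reached.

\end{document}
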